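# Hierarchies of every finite depth in the low-temperature TAP states of the Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the hierarchical extension of the Thouless–Anderson–Palmer (TAP) free energy of the Sherrington–Kirkpatrick model. We prove that for every $K\ge1$, at all sufficiently low temperatures and in a sufficiently weak field, typical couplings admit exponentially many metastable states whose exact order parameter has precisely $K$ levels. The exponents of the hierarchy and the ratios of its overlap susceptibilities can be prescribed to any accuracy. These states satisfy Plefka's condition, and they can be taken to solve either the generalized or the original TAP equations. We also treat a fixed distribution of magnetizations with $m^2<1/3$. There the hierarchy sets in exactly at Plefka's threshold. Just beyond it, the hierarchy has one level if an explicit average is negative and a continuum of levels if that average is positive.

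## I. Introduction

The mean-field theory of Thouless, Anderson, and Palmer [1] describes a state of the Sherrington–Kirkpatrick (SK) model by its local magnetizations $m_i$. Its use is traditionally restricted by Plefka's condition [2],

$$
\mathrm{Pl}(m)=\frac{\beta^2}{N}\sum_i(1-m_i^2)^2\le 1. \tag{1}
$$

Janiš [3] argued that the TAP description is incomplete whenever (1) fails. He extended the free energy by $K$ levels of overlap susceptibilities $\chi_l$ with exponents $\nu_l$, and solved the one-level theory near equality in (1). His analysis does not determine how many levels a state needs, and it takes the hierarchy to collapse when (1) holds.

Chen, Panchenko, and Subag [4] later computed the exact TAP correction. It is a variational problem over probability measures, and its restriction to finitely many atoms is the functional of Ref. [3]. They characterized the case in which the correction takes the classical form, proved that (1) is necessary for this, and anticipated that (1) is not sufficient.

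The equilibrium order parameter of the SK model is now understood. Following Zhou's result near the critical point [5], Lopatto proved that the support of the Parisi measure is always a point or an interval [6,7]. A finite hierarchy therefore never occurs in equilibrium. Finite hierarchies with several levels are known for other Hamiltonians [8,9]. Recent work on critical points of the exact TAP functional concerns their annealed complexity and the states that carry large deviations [10,11]. To our knowledge, no state with a prescribed finite depth has been exhibited for typical SK couplings.

We show that such states exist for every depth, at sufficiently low temperature and in a weak field. All the levels of Ref. [3] are thus needed already in the SK model, even among the stable solutions that obey (1). The states consist of a frozen background and a fraction of order $\beta^{-2}$ of soft spins. Different groups of soft spins produce different levels, much as in Derrida's generalized random energy model [12]. The background is a gapped configuration, in the sense of Refs. [13,14], chosen so that it exerts prescribed fields on the soft spins.

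In Sec. II we define the free energy, state the main theorem, and derive the stability conditions. In Sec. III we construct distributions of magnetizations with a prescribed hierarchy, and in Sec. IV we realize them by metastable states. Section V treats the vicinity of Plefka's threshold, and Sec. VI summarizes the results. The background is constructed in two appendices.

## II. Hierarchical TAP free energy and stability of its order parameter

### A. Free energy and main theorem

Let $J$ be a symmetric $N\times N$ matrix with independent centered Gaussian entries $J_{ij}$, $i\le j$, of variance $(1+\delta_{ij})/N$. A configuration $\sigma\in\{\pm1\}^N$ has Boltzmann exponent $\frac\beta2\langle\sigma,J\sigma\rangle+\beta h\sum_i\sigma_i$. We work with $-\beta$ times the free energy, so stable states are local maxima. For $m\in[-1,1]^N$ put

$$
n=N/\beta^2,\qquad T=T(m)=\frac1n\sum_i(1-m_i^2).
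$$

An *order parameter* is a compactly supported probability measure $z$ on $[0,\infty)$, and we write $z(t)=z([0,t])$. Let $\varphi$ solve the Parisi equation

$$
\partial_t\varphi+\tfrac12\left[\varphi''+z(t)(\varphi'^2-1)\right]=0,
$$

with $\varphi(t,x)=\ln 2\cosh x$ to the right of the support of $z$. Primes on $\varphi$ denote $x$-derivatives. Set $\lambda_z(a)=\inf_x[\varphi(0,x)-ax]$ and

$$
\Phi_z(m)=\frac\beta2\langle m,Jm\rangle+\beta h\sum_im_i+\sum_i\lambda_z(m_i)
+n\left[\frac{T^2}{4}-\frac12\int_0^\infty (T-t)(1-z(t))\,dt\right]. \tag{2}
$$

For $z=\delta_0$, the function $\lambda_z$ is the entropy $\Sigma(a)$ of a spin with mean $a$, and (2) is the original TAP functional $\Phi_{\rm TAP}$.

We say that $z$ has *$K$ levels* if it consists of $K+1$ atoms. If the atoms are $\beta^2\chi_1>\dots>\beta^2\chi_K>\chi_{K+1}=0$, we denote by $\nu_l$ the value of $z(t)$ on $[\beta^2\chi_{l+1},\beta^2\chi_l)$. By the Cole–Hopf transformation, $-\Phi_z/\beta$ is then the $K$-level free energy of Ref. [3], with $J_{ij}^2$ replaced by $1/N$ and the internal fields eliminated.

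The exact functional is

$$
\Phi(m)=\min_{z:\ \operatorname{supp}z\subset[0,T]}\Phi_z(m).
$$

The correction to the energy in $\Phi$ is that of Ref. [4], Eqs. (2.24)–(2.26), in the variable $t=\beta^2(s-q)$, where $q=|m|^2/N$. By Theorem 1 of that paper, $\Phi(m)$ is, up to $o(N)$ and uniformly in $m$, the logarithm of the partition function per replica of many replicas whose overlaps with $m$ and with one another are constrained to be close to $q$. We use two further results of Ref. [4].

* The minimizer $z_m$ is unique, for any distribution of magnetizations (Theorem 12).
* Critical points of $\Phi$ in $(-1,1)^N$ solve the generalized TAP equations (Theorem 5 and Remark 6), which read, with $z=z_m$,

$$
m_i=\varphi'\big(0,\ \beta(Jm)_i+\beta h-b\,m_i\big),\qquad b=T-\int_0^\infty(1-z(t))\,dt. \tag{3}
$$

With $z=\delta_0$, Eqs. (3) are the original TAP equations.

Call $m\in(-1,1)^N$ a *$c$-protected maximum* of a function if $m$ maximizes it on a compact neighborhood $U\subset[-1,1]^N$ and the function is lower by at least $cN$ on the relative boundary of $U$.

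**Theorem 1.** *Let $K\ge1$, $\ 1>\nu_1>\dots>\nu_K>0$, $\ 1=r_1>\dots>r_K>0$, and $\varepsilon>0$. There are $\beta_0,h_0>0$ such that for every $\beta\ge\beta_0$ and $|h|\le h_0$ the following holds for some $c>0$ and all large $N$. With probability at least $1-e^{-cN}$, each of the functionals $\Phi$ and $\Phi_{\rm TAP}$ has at least $e^{cN}$ $c$-protected maxima $m$ with these properties.*

1. *The order parameter $z_m$ has exactly $K$ levels. Its exponents lie within $\varepsilon$ of the $\nu_l$, and its ratios $\chi_l/\chi_1$ lie within $\varepsilon$ of the $r_l$.*
2. *Every $z$ on $[0,T(m)]$ with fewer than $K$ levels gives $\Phi_z(m)\ge\Phi(m)+cN$. In particular, $\Phi_{\rm TAP}(m)\ge\Phi(m)+cN$.*
3. *$\mathrm{Pl}(m)<\varepsilon$.*

### B. Stability conditions

A *profile* is a nonzero finite measure $\omega$ on $(-1,1)$. The profile of $m$ is $\omega_m=n^{-1}\sum_{i:|m_i|<1}\delta_{m_i}$. Convergence of profiles means weak convergence of the measures $(1-a^2)\,\omega(da)$. Define

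$$
T=\int(1-a^2)\,d\omega,\qquad \mathrm{Pl}(\omega)=\int(1-a^2)^2\,d\omega,
$$

$$
\mathcal P(\omega,z)=\int(\lambda_z-\Sigma)\,d\omega-\frac12\int_0^\infty(T-t)(1-z(t))\,dt .
$$

Then $\Phi_z(m)=\Phi_{\rm TAP}(m)+n\mathcal P(\omega_m,z)$. Hence the minimizer depends only on the profile, and we denote it by $z_\omega$.

We recall standard facts on the Parisi equation [15,16]; see also Ref. [7], Lemmas 2.1 and 3.1 and Eq. (2.13). The function $\varphi$ is even, smooth and strictly convex in $x$, and $\varphi'(t,\cdot)$ maps $\mathbb R$ onto $(-1,1)$. For measures $z$ on a fixed interval, each $x$-derivative of $\varphi$ is bounded and is Lipschitz in $z(\cdot)\in L^1$, uniformly in $(t,x)$. The value $\varphi(0,x)$ is jointly convex in $(z,x)$.

For $a\in(-1,1)$ define $x(a)$ by $\varphi'(0,x(a))=a$, and let

$$
dX_t=z(t)\varphi'(t,X_t)\,dt+dW_t,\qquad X_0=x(a),
$$

with $W$ a Brownian motion. Put $M_t=\varphi'(t,X_t)$, $\ u_t=1-M_t^2$, and $D_t=\varphi''(t,X_t)$. Itô's formula gives

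$$
dM=D\,dW,\qquad dD=-zD^2dt+\varphi'''dW,\qquad d\varphi'''=-3zD\varphi'''dt+\varphi''''dW. \tag{4}
$$

Writing $D(a)=D_0$, we have $\lambda_z'(a)=-x(a)$ and $\lambda_z''(a)=-1/D(a)$. The derivative of $\varphi(0,x(a))$ in the direction $\tilde z-z$, at fixed $x$, is

$$
-\frac12\int(\tilde z(t)-z(t))\,\mathbb Eu_t\,dt. \tag{5}
$$

By the envelope theorem, this is also the derivative of $\lambda_z(a)$. Finally, define

$$
G(t)=\int(u_0-\mathbb Eu_t)\,d\omega,\qquad f(t)=\int_0^t(s-G(s))\,ds,
$$

so that $G'(t)=\int\mathbb ED_t^2\,d\omega$.

**Lemma 1.**

*(a) We have $z(t)u_t\le D_t\le u_t$. Consequently $\varphi'(t,x)\ge\tanh(z(0)x)$ for $x\ge0$.*

*(b) We have $0\le\lambda_z(a)-\Sigma(a)\le\frac12(1-a^2)\int(1-z)\,dt$.*

*(c) The equality $z=z_\omega$ holds if and only if the support of $z$ consists of global minimizers of $f$ on $[0,\infty)$. The measure $z_\omega$ minimizes $\mathcal P(\omega,\cdot)$ among all order parameters. Its support contains $0$ and lies in $[0,T)$. For $z=z_\omega$ we have $G(t)=t$ on the support, and*

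$$
b=T-\int(1-z)\,dt=\int D(a)\,d\omega. \tag{6}
$$

*Proof.* (a) The drift of $u$ is $-D^2$, and $u=D$ to the right of the support. By (4),

$$
u_t-D_t=\mathbb E\Big[\int_t^\infty(1-z(s))D_s^2\,ds\ \Big|\ X_t\Big]\in\big[0,(1-z(t))u_t\big]. \tag{7}
$$

Thus $\varphi''\ge z(0)(1-\varphi'^2)$, which we integrate from $x=0$.

(b) Integrate (5) along the segment from $\delta_0$ to $z$ and use $0\le\mathbb Eu_t\le1-a^2$.

(c) Joint convexity of $\varphi$ makes $\mathcal P$ convex in $z$. By (5) its directional derivative is

$$
\frac12\int(\tilde z(t)-z(t))(G(t)-t)\,dt=\frac12\int f\,d(\tilde z-z).
$$

This gives the criterion on every interval containing $[0,T]$. Since $G<T$, we have $f'>0$ on $[T,\infty)$. So the support lies in $[0,T)$, the choice of interval is immaterial, and $f'=0$ on the support.

Suppose that $t_0=\min\operatorname{supp}z>0$. On $(0,t_0)$ we have $z=0$, so $G''=\int\mathbb E\varphi'''^2\,d\omega>0$. Then $f'$ is strictly concave there and vanishes at both ends. This gives $f(t_0)>f(0)$, a contradiction.

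Lastly, (7) gives $\int D\,d\omega=T-\int(1-z)G'\,dt=T-\int G\,dz=T-\int t\,dz$, which is (6). ∎

Call $\omega$ *nondegenerate of depth $K$* if $z_\omega$ has $K$ levels, its atoms are the only minimizers of $f$, and $f''>0$ at each atom.

**Lemma 2.** *The functional $\mathcal P$ is jointly continuous for $z$ on a fixed interval. The measure $z_\omega$ and the associated $f$ depend continuously on $\omega$, the latter in $C^2$ on compact intervals.*

*If $\omega$ is nondegenerate of depth $K\ge1$, there is $c>0$ with the following property. For all $\omega'$ near $\omega$, the measure $z_{\omega'}$ has exactly $K$ levels, and $\mathcal P(\omega',z)\ge\mathcal P(\omega',z_{\omega'})+c$ for every $z$ on $[0,T(\omega')]$ with fewer levels. The positions and masses of the atoms are continuous at $\omega$.*

*Proof.* The order parameters on $[0,T+1]$ form a compact set. The functions $(\lambda_z-\Sigma)/(1-a^2)$ and $\mathbb ED_t^2/(1-a^2)$ are jointly continuous in $(z,a,t)$, and they are bounded by Lemma 1. A weakly convergent sequence of measures is tight. Hence $\mathcal P$ and $f\in C^2$ are jointly continuous in $(\omega,z)$. Uniqueness of the minimizer gives continuity of $z_\omega$.

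Surround the $K+1$ atoms by disjoint small intervals on which $f''>0$. For $\omega'$ near $\omega$, all minimizers of the new $f$ lie in these intervals, with at most one in each. Each interval contains a point of the support because $z_{\omega'}\to z_\omega$. Finally, the measures with at most $K$ atoms form a compact set that excludes $z_\omega$, and this gives $c$. ∎

## III. Profiles with a prescribed hierarchy

For fixed $z$, the function $G$ is linear in $\omega$. We exploit this by prescribing $z$ and solving for $\omega$.

Let $z^*$ have atoms $0=t_0<t_1<\dots<t_K$, and put $z_0=z^*(0)>0$. Consider the dilation $z(t)=z^*(t/L)$ with $L$ large, and let $Z(t)=\int_0^tz(s)\,ds$. We first show that a single magnetization can contribute to $G$ a sharp step at any chosen position.

**Lemma 3.** *Fix $s\in(0,t_K)$ that is not an atom of $z^*$. Put $\nu=z^*(s)$, $\ \bar t=Ls$, $\ x=2\nu\bar t-Z(\bar t)$, and $a=\varphi'(0,x)$. Let $\Gamma(t)=1-\mathbb Eu_t/u_0$ for the diffusion started at $x$. As $L\to\infty$,*

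$$
L(1-a^2)\to0,\qquad \Gamma(Lt)\to\mathbf 1_{\{t>s\}}\quad(t\ne s),
$$

*and $L\,\Gamma'(Lt)\to0$ uniformly on compact subsets of $[0,\infty)\setminus\{s\}$.*

*Proof.* Since $x\ge\nu\bar t$, the first claim follows from Lemma 1(a). The drift of $X$ is at most $z$, so $X_{\bar t}\le2\nu\bar t+W_{\bar t}$. Therefore

$$
u_0\ge1-a=\mathbb E(1-M_{\bar t})\ge\mathbb P(X_{\bar t}\le0)\ge e^{-2\nu^2\bar t-o(L)}. \tag{8}
$$

The drift of $\sqrt{u}$ is $-\frac12u^{-3/2}D^2\le-\frac12z_0^2\sqrt u$. Hence $e^{z_0^2t/2}\sqrt{u_t}$ is a supermartingale. Together with (8), this gives $\Gamma(CL)\to1$ for every sufficiently large constant $C$. Fix such a $C$.

Let $\theta$ be the first time at which $X$ reaches $\sqrt L$. Before $\theta$ we have $1-M_t\le u_t\le4e^{-2z_0\sqrt L}$. Convexity of $Z$ gives $x+Z(t)\ge\nu(\bar t+t)$. For large $L$ and $t\le\min(\theta,CL+1)$ we therefore have

$$
X_t\ge\nu(\bar t+t)+W_t-1 .
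$$

Put $t'=\bar t-(\sqrt L+2)/\nu$, and let $j\le CL+1$ be a positive integer. If $j-1<\theta\le j$, then $\min_{[0,j]}W\le-\nu(t'+j)$. This event has probability at most

$$
\exp\Big[-\frac{\nu^2(t'+j)^2}{2j}\Big]=\exp\Big[-2\nu^2t'-\frac{\nu^2(j-t')^2}{2j}\Big].
$$

On $\{\theta\le t\}$ we use $u_t^2\le\sqrt{u_t}$ and the supermartingale from time $\theta$. For $t\le CL$ we obtain

$$
\mathbb Eu_t^2\le4e^{-2z_0\sqrt L}u_0+\sum_{1\le j\le\lceil t\rceil}\exp\Big[-2\nu^2t'-\frac{\nu^2(j-t')^2}{2j}-\frac{z_0^2(t-j)}2\Big].
$$

If $|t-\bar t|\ge\delta L$, then every $j$ in the sum satisfies $|j-t'|\ge\delta L/3$ or $t-j\ge\delta L/3$. By (8) the sum is then at most $e^{-cL}u_0$ for some $c>0$. Since $0\le\Gamma'\le\mathbb Eu_t^2/u_0$, the claim on $\Gamma'$ follows. The limit of $\Gamma$ now follows from $\Gamma(0)=0$ and $\Gamma(CL)\to1$. ∎

**Proposition 1.** *For all large $L$ there is a profile $\omega$, supported on at most $2K$ points and nondegenerate of depth $K$, such that $z_\omega(t)=z^*(t/L)$. Moreover, $\mathrm{Pl}(\omega)\to0$ as $L\to\infty$.*

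*Proof.* Let $d_k=t_k-t_{k-1}$. Apply Lemma 3 at the points $s_{kj}=t_{k-1}+jd_k/3$, for $k=1,\dots,K$ and $j=1,2$, to obtain $a_{kj}$ and $\Gamma_{kj}$. For

$$
\omega=\sum_{k,j}\frac{L\,c_{kj}}{1-a_{kj}^2}\,\delta_{a_{kj}}
\qquad\text{we have}\qquad
\frac{G(Lt)}L=\sum_{k,j}c_{kj}\Gamma_{kj}(Lt).
$$

Impose the $2K$ linear equations $f(Lt_k)=f'(Lt_k)=0$, $\ k=1,\dots,K$, on the coefficients $c_{kj}$. After rescaling, their coefficients converge as $L\to\infty$, and the limiting system is equivalent to

$$
c_{k1}+c_{k2}=d_k,\qquad \tfrac23c_{k1}+\tfrac13c_{k2}=\tfrac12d_k .
$$

This system is nonsingular. For large $L$ the exact equations thus have a positive solution, and $c_{kj}\to d_k/2$.

The function $f(Lt)/L^2$ converges locally uniformly. At $t=t_{k-1}+\xi d_k$ the limit is $d_k^2$ times

$$
\tfrac12\xi^2,\qquad \tfrac1{24}+\tfrac12(\xi-\tfrac12)^2,\qquad \tfrac12(1-\xi)^2
$$

on the three successive thirds of $0\le\xi\le1$. For $t\ge t_K$ the limit is $\frac12(t-t_K)^2$. It is therefore positive away from the $t_k$.

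In a fixed neighborhood of each $t_k$, Lemma 3 gives $f''(Lt)\to1$ uniformly. Also $T/L\to t_K$, and $f$ increases beyond $T$. Hence $f\ge0$, with equality exactly at the points $Lt_k$, and Lemma 1(c) identifies $z_\omega$. Finally, $\mathrm{Pl}(\omega)=\sum c_{kj}L(1-a_{kj}^2)\to0$. ∎

## IV. Metastable states with a prescribed profile

The next theorem shows that at low temperature and in a weak field, the strict form of (1) suffices for a profile to occur.

**Theorem 2.** *Let $\omega$ be a profile with $\mathrm{Pl}(\omega)<1$, and let $\mathcal N$ be a neighborhood of $\omega$. There are $\beta_0,h_0>0$ such that for every $\beta\ge\beta_0$ and $|h|\le h_0$ the following holds for some $c>0$ and all large $N$. With probability at least $1-e^{-cN}$, each of $\Phi$ and $\Phi_{\rm TAP}$ has at least $e^{cN}$ $c$-protected maxima $m$ with $\omega_m\in\mathcal N$.*

*Proof of Theorem 1.* Let $z^*(t)=\nu_l$ on $[r_{l+1},r_l)$, with $r_{K+1}=0$, and $z^*(t)=1$ for $t\ge1$. Proposition 1 gives a nondegenerate profile $\omega$ with $\mathrm{Pl}(\omega)<\min(\varepsilon,1)$. By Lemma 2, properties 1–3 hold whenever $\omega_m$ lies in a suitable neighborhood of $\omega$. Apply Theorem 2. ∎

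The rest of this section proves Theorem 2. By approximation we may assume that $\omega=\sum_jw_j\delta_{a_j}$ is finitely supported. Put $w=\sum_jw_j$. We take $z=z_\omega$ when treating $\Phi$, and $z=\delta_0$ when treating $\Phi_{\rm TAP}$. In both cases (6) holds, and $\int D^2d\omega\le\mathrm{Pl}(\omega)<1$.

"With high probability" will mean with probability at least $1-e^{-cN}$ for large $N$, where $c>0$ may depend on everything except $N$. Constants denoted by $C$ do not depend on $\beta$, $h$ or $N$.

### A. Selection of the soft spins

Let $k=\sum_j\lfloor w_jn\rfloor$, and let $\alpha\in\mathbb R^k$ list each $a_j$ exactly $\lfloor w_jn\rfloor$ times. Since $\int D^2d\omega<1$, we can fix $\kappa\in(0,\frac12)$ and $c_0>0$ such that

$$
\int\frac{D}{1-\kappa D}\,d\omega-\kappa=b-6c_0 .
$$

For $I\subset\{1,\dots,k\}$, let $\Lambda_I$ be the diagonal matrix with entries $1$ on $I$ and $1/D(\alpha_i)$ off $I$.

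Fix a reservoir $B\subset\{1,\dots,N\}$, divided into $k$ blocks of $\ell$ sites each. We choose the soft spins from it so that their couplings cancel the convex term $nT^2/4$ in (2). The bound on the remaining quadratic form uses Gaussian comparison, as in the local convexity arguments of Ref. [17].

**Lemma 4.** *There are $\ell$ and $\eta'>0$, depending only on $\omega$, with the following property. Using only $J_{BB}$ and auxiliary randomness, one can select a set $S$ containing one site from each block so that, with high probability,*

$$
\beta J_{SS}+\frac6n\alpha\alpha^{\mathsf T}-\Lambda_I\preceq(b-3c_0)\,\mathrm{Id}
\qquad\text{for all } I \text{ with } |I|\le\eta'n. \tag{9}
$$

*Proof.* Suppose that the first $i-1$ sites have been selected. Put $A_i=|(\alpha_j)_{j<i}|$ and $e_i=(\alpha_j)_{j<i}/A_i$. If $A_i=0$, select the first site of block $i$ and put $\delta_i=0$.

Otherwise, consider for each candidate in block $i$ its row of couplings to the selected sites. These rows have not yet been examined. Their components along $e_i$, multiplied by $\sqrt N$, are independent standard Gaussians. Draw another standard Gaussian $g_i$, and select the candidate whose component is closest to

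$$
g_i-6\alpha_iA_i/\sqrt n .
$$

Let $\delta_i$ be the selected component minus this target. The shift in the target is at most $6\sqrt w$ in absolute value. The $\delta_i$ are therefore independent and uniformly sub-Gaussian, and $\mathbb E\delta_i^2\to0$ uniformly as $\ell\to\infty$.

In each selected row, replace the component along $e_i$ by $g_i/\sqrt N$. The selection does not involve the orthogonal components or the diagonal entries. The resulting symmetric matrix $\tilde J$ therefore has exactly the law of a fixed $k\times k$ principal block of $J$. By construction,

$$
\Big\|\beta J_{SS}+\frac6n\alpha\alpha^{\mathsf T}-\beta\tilde J\Big\|\le\Big(\frac2n\sum_i\delta_i^2\Big)^{1/2}+\frac6n .
$$

For $\ell$ large, Bernstein's inequality makes the right side at most $c_0$ with high probability.

On the unit sphere, the increments of $\beta\langle v,\tilde Jv\rangle$ have variance at most that of the increments of $2\langle g,v\rangle/\sqrt n$, where $g$ is a standard Gaussian vector. The Sudakov–Fernique inequality gives

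$$
\begin{aligned}
\mathbb E\lambda_{\max}(\beta\tilde J-\Lambda_I)
&\le\mathbb E\max_{v\in\mathbb R^k}\Big[\frac{2\langle g,v\rangle}{\sqrt n}-\langle v,(\Lambda_I-\kappa)v\rangle\Big]-\kappa\\
&=\frac1n\operatorname{Tr}(\Lambda_I-\kappa)^{-1}-\kappa\ \le\ b-6c_0+2\eta'.
\end{aligned}
$$

The eigenvalue exceeds its mean by $c_0$ with probability at most $e^{-c_0^2n/4}$. Choose $\eta'\le c_0/2$ so small that there are at most $e^{c_0^2n/8}$ sets $I$. A union bound gives (9). ∎

### B. The frozen background

For $\sigma\in\{\pm1\}^N$ let $y_i(\sigma)=\sigma_i(J\sigma)_i$. Positive parts of vectors are taken coordinatewise. The following proposition is proved in Appendix B.

**Proposition 2.** *There are absolute constants $\gamma,\epsilon_0,C_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, $\ \epsilon^{1/4}\le\vartheta\le1$, and $k'/N\to\epsilon$. Let $Y$ be a $k'\times N$ matrix of independent $N(0,1/N)$ entries, independent of $J$. Uniformly in $p\in\mathbb R^{k'}$ with $|p|\le\vartheta\sqrt{k'}$, with high probability some $\sigma\in\{\pm1\}^N$ satisfies*

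$$
|Y\sigma-p|+|(\gamma-y(\sigma))_+|\le C_0\,\epsilon\vartheta^2\sqrt N. \tag{10}
$$

Let $A=B^c$ and $R=S^c$. Define $m^0=\alpha$ on $S$ and $m^0=1$ on $B\setminus S$. For $i\in B$ put

$$
p_i=-h-(J_{BB}m_B^0)_i+
\begin{cases}\big(x(m_i^0)+bm_i^0\big)/\beta,& i\in S,\\ \beta^{-1/4},& i\in B\setminus S.\end{cases}
$$

This vector is independent of $J_{AA}$ and $J_{BA}$. With high probability $\|J_{BB}\|\le C/\beta$, and then $|p|\le(\beta^{-1/4}+|h|+C/\beta)\sqrt{|B|}$.

Take $\beta$ large and $|h|$ small. Apply Proposition 2 in dimension $|A|$ to $J_{AA}$, $J_{BA}$ and $p$, each multiplied by $\sqrt{N/|A|}$. The parameters are

$$
\epsilon=\lim|B|/|A|\le C/\beta^2,\qquad \vartheta=2(\beta^{-1/4}+|h|).
$$

Set $m^0=\sigma$ on $A$. The right side of (10) is at most $C\vartheta^2\sqrt n/\beta$.

It remains to control the field that $B$ exerts on $A$. Given $m_B^0$, the entries of $J_{AB}m_B^0$ are independent centered Gaussians of variance at most $C/\beta^2$. By Gaussian concentration, with high probability the vector with entries $(|(J_{AB}m_B^0)_i|-\gamma/4)_+$ has norm at most $\beta^{-3}\sqrt N$.

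We may assume that $|h|\le\gamma/8$, $\ \beta^{-1/4}\le\gamma/8$, and $\sqrt{|A|/N}\ge3/4$. Put $H_i=\beta(Jm^0)_i+\beta h$. We have shown that, with high probability, there is a vector $e$ with $|e|\le C\vartheta^2\sqrt n$ such that

$$
H_i+e_i=x(m_i^0)+bm_i^0\quad(i\in S),\qquad m_i^0(H_i+e_i)\ge\beta^{3/4}\quad(i\in R). \tag{11}
$$

### C. The free-energy barrier

Choose $\eta>0$ so that $|a-a_j|\le\eta$ implies $|a|<1$ and $1/D(a)\ge1/D(a_j)-c_0$. For $v=m-m^0$ define

$$
U=\big\{m\in[-1,1]^N:\ |v_S|^2\le\rho^2n,\ \ \|v_R\|_1\le\beta^{-1/2}n\big\}.
$$

Here $\rho>0$ is independent of $\beta$ and satisfies $\rho^2\le\min(\eta^2\eta',\,2c_0/3)$. For a bounded Lipschitz test function, the integrals against $(1-a^2)\omega_m$ and $(1-a^2)\omega_{m^0}$ differ on $U$ by $O(\rho+\beta^{-1/2})$. Also $\omega_{m^0}\to\omega$ as $N\to\infty$. We may thus take $\rho$ so small that, for large $\beta$ and $N$, every $m\in U$ has $\omega_m\in\mathcal N$ and $T(m)\ge T(\omega)/2$.

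Put $\Delta T=T(m)-T(m^0)=-(2\langle m^0,v\rangle+|v|^2)/n$. Expanding (2) gives

$$
\begin{aligned}
\Phi_z(m)-\Phi_z(m^0)={}&\langle H-bm^0,v\rangle+\frac\beta2\langle v,Jv\rangle-\frac b2|v|^2+\frac n4(\Delta T)^2\\
&+\sum_i\big[\lambda_z(m_i)-\lambda_z(m_i^0)\big]+o(N),
\end{aligned} \tag{12}
$$

where the last term comes only from $T(m^0)=T(\omega)+o(1)$. On $U$ we have $|v|\le C\sqrt n$, so replacing $H$ by $H+e$ costs at most $C\vartheta^2n$.

*Frozen spins.* For $i\in R$ we have $v_i=-m_i^0|v_i|$. By (11), these sites contribute at most $-\beta^{3/4}\|v_R\|_1+C\beta^{-1/2}n$ to the linear term. By Lemma 1(b) and concavity of the entropy,

$$
\sum_{i\in R}\lambda_z(m_i)\le N\,\Sigma\big(1-\|v_R\|_1/N\big)+C\|v_R\|_1\le Cn\beta^{-1/2}\ln\beta .
$$

For the couplings we use a bound on small submatrices, as in Ref. [18]. By a union bound, with high probability every principal submatrix of $J$ of order at most $(w+2)n$ has norm at most $C\sqrt{\ln\beta}/\beta$. The vector $v_R$ is a convex combination of vectors with at most $\lceil\beta^{-1/2}n\rceil$ nonzero entries, each bounded by $2$. Hence

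$$
\beta|\langle v_S,Jv_R\rangle|+\beta|\langle v_R,Jv_R\rangle|\le Cn\beta^{-1/4}\sqrt{\ln\beta}.
$$

*Soft spins.* The set $I=\{i\in S:|v_i|>\eta\}$ has at most $\eta'n$ elements. Since $\lambda_z''=-1/D\le-1$,

$$
\sum_{i\in S}\big[\lambda_z(m_i)-\lambda_z(m_i^0)+x(m_i^0)v_i\big]\le-\tfrac12\langle v_S,(\Lambda_I-c_0)v_S\rangle .
$$

Moreover,

$$
\frac n4(\Delta T)^2\le\frac3n\langle\alpha,v_S\rangle^2+\frac34\rho^2|v_S|^2+\frac{Cn}\beta .
$$

By (9), the terms in (12) that are quadratic in $v_S$ add up to at most $-\frac12c_0|v_S|^2$. Altogether, on $U$,

$$
\Phi_z(m)-\Phi_z(m^0)\le-\tfrac12c_0|v_S|^2-\beta^{3/4}\|v_R\|_1+C\big(\vartheta^2+\beta^{-1/4}\ln\beta\big)n+o(N). \tag{13}
$$

On the relative boundary of $U$, one of the two constraints defining $U$ is an equality. For $\beta\ge\beta_0$ and $|h|\le h_0$, the right side of (13) is there at most $-c_0\rho^2n/4$.

For $z=\delta_0$ this is the required barrier for $\Phi_{\rm TAP}$. For $z=z_\omega$, Lemma 1(c) gives $\Phi\le\Phi_z$ everywhere, and Lemma 2 gives $\Phi(m^0)=\Phi_z(m^0)-o(N)$. So $\Phi$ has a barrier as well.

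In either case, the maximum over $U$ is attained in the relative interior of $U$. It is not attained on a face of the cube. Indeed, move a coordinate inward from $\pm1$ by a small distance $d$. By Lemma 1(b), its entropy term grows by at least a constant times $d\ln(1/d)$. All other terms change by $O(d)$, uniformly over order parameters on a fixed interval. We have thus found a protected maximum with profile in $\mathcal N$.

It remains to produce many maxima. Two independent uniform reservoirs share more than $2|B|^2/N$ sites with exponentially small probability. For every sufficiently small $c>0$ there is therefore a deterministic family of $\lceil e^{cN}\rceil$ reservoirs whose pairwise intersections have size at most $2|B|^2/N\le Cn/\beta^2$. If $c$ is small enough, the construction succeeds for all of them simultaneously with high probability.

A point $m$ in two of the resulting sets $U$ would satisfy $T(m)\le4\beta^{-1/2}+C/\beta^2$. For large $\beta$ this contradicts $T(m)\ge T(\omega)/2$. The maxima are therefore distinct, and Theorem 2 is proved. ∎

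## V. Asymptotic solution near Plefka's threshold

We now fix the distribution of magnetizations and vary $\beta$. Let $\mu$ be a probability measure on $[-1,1]$ that is not concentrated on $\{\pm1\}$. Its profile is the restriction of $\beta^2\mu$ to $(-1,1)$. In this section $\langle\cdot\rangle$ denotes integration against $\mu$ over $(-1,1)$, and $u=1-a^2$. Put

$$
\beta_c=\langle u^2\rangle^{-1/2},\qquad \nu=\frac{2\langle a^2u^2\rangle}{\langle u^3\rangle},\qquad
\Delta=\big\langle u^2\big[2(1-3a^2)^2-24\nu a^2u+3\nu^2u^2\big]\big\rangle .
$$

The number $\nu$ is the critical exponent obtained in Ref. [3] from the one-level theory. Let $z_\beta$ be the exact order parameter, and let $\tau=\beta^2\chi$ be the largest point of its support.

**Theorem 3.**

*(a) If $\nu>1$, then $z_\beta\ne\delta_0$ for all $\beta$ in a neighborhood of $\beta_c$.*

*(b) If $\langle u(1-3a^2)\rangle\ge0$, then $z_\beta=\delta_0$ if and only if $\beta\le\beta_c$.*

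*(c) Suppose that $\langle u(1-3a^2)\rangle>0$ and $\Delta\ne0$. For $\beta$ slightly above $\beta_c$, the support of $z_\beta$ is $\{0,\tau\}$ if $\Delta<0$, and it is $[0,\tau]$ if $\Delta>0$. As $\beta\downarrow\beta_c$, we have $z_\beta(t)\to\nu$ uniformly on $[0,\tau)$, and*

$$
\chi\sim\frac{\beta^2\langle u^2\rangle-1}{2\beta^4\langle u^2(1-3a^2)\rangle}. \tag{14}
$$

*Proof.* (a) For $z=\delta_0$ we have $D_t=u_t$. Put $y(t)=\langle\mathbb Eu_t^2\rangle$, so that $f''=1-\beta^2y$. By (4),

$$
y'=\langle\mathbb E(4u_t^2-6u_t^3)\rangle,\qquad y'(0)=2(\nu-1)\langle u^3\rangle .
$$

If $\nu>1$, then $f$ takes negative values at $\beta=\beta_c$, and hence also for nearby $\beta$. Apply Lemma 1(c).

(b) The hypothesis says that $\langle u\rangle\le\frac32y(0)$. For $t>0$ we have $\langle\mathbb Eu_t\rangle<\langle u\rangle$, so the Cauchy–Schwarz inequality gives

$$
y'\le4y-\frac{6y^2}{\langle\mathbb Eu_t\rangle}<4y\Big(1-\frac{y}{y(0)}\Big).
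$$

It follows that $y(t)<y(0)$ for all $t>0$. For $\beta\le\beta_c$ we get $f>0$ on $(0,\infty)$, while for $\beta>\beta_c$ we have $f''(0)<0$. Lemma 1(c) gives the claim.

(c) We have $\langle u^3\rangle\ge\langle u^2\rangle^2/\langle u\rangle>\frac23\langle u^2\rangle$. Hence

$$
(1-\nu)\langle u^3\rangle=\langle u^2(1-3a^2)\rangle>0 .
$$

At $\beta_c$ the only minimizer of $f$ is $0$, so Lemma 2 gives $\tau\to0$. By (b), $\tau>0$ for $\beta>\beta_c$.

Define $B(t)=\langle\mathbb ED_t^3\rangle$ and $\varrho(t)=\langle\mathbb E\varphi'''^2\rangle/(2B(t))$. Equations (4) give, almost everywhere,

$$
G''=2\beta^2B(\varrho-z),\qquad
2B\varrho'=\big\langle\mathbb E\big[\varphi''''^2-6(z+\varrho)D\varphi'''^2+6z\varrho D^4\big]\big\rangle .
$$

As $\tau\to0$, the bounded variables $D$, $\varphi'''$, $\varphi''''$ converge in probability to $u$, $\ -2au$, $\ -2u(1-3a^2)$, uniformly in $a$ and in $t\le\tau$. Thus $\varrho\to\nu$ uniformly on $[0,\tau]$. At $z=\varrho=\nu$, the limiting value of $B\varrho'$ is $\Delta$.

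Consequently there is $\eta>0$ such that the following holds for $\beta$ near $\beta_c$. On the interval $\mathcal I=\{t\in[0,\tau]:|z(t)-\nu|\le\eta\}$, the derivative $\varrho'$ has the sign of $\Delta$. Where $z<\nu-\eta$ we have $G''>0$, and where $z>\nu+\eta$ we have $G''<0$.

Consider a gap $(s,s')$ of the support. At both ends $f=f'=0$ and $f''\ge0$. By Rolle's theorem $f'''$ vanishes somewhere in the gap, so $z=\varrho$ at that point. In particular, the gap lies in $\mathcal I$.

If $\Delta>0$, then $\varrho-z$ is strictly increasing in the gap. So $f''=1-G'$ first increases and then decreases, and it is positive in the gap. This contradicts $f'(s)=f'(s')$. Hence the support is $[0,\tau]$, and $z=\varrho$ on $[0,\tau)$.

If $\Delta<0$, then $\varrho-z$ is strictly decreasing on $\mathcal I$. So $G''$ changes sign at most once on $[0,\tau]$, and $f''$ has at most two zeros there. Three support points would force at least four zeros. Hence the support is $\{0,\tau\}$.

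In both cases $z\to\nu$ uniformly on $[0,\tau)$, and so $G''=o(1)$ there. Since $G'=1$ somewhere in $[0,\tau]$, we get $G'(0)=1+o(\tau)$. On the other hand, (7) gives $D_0=u-(1-\nu)\tau u^2+o(\tau)$. Therefore

$$
G'(0)=\beta^2\langle u^2\rangle-2(1-\nu)\beta^2\tau\langle u^3\rangle+o(\tau).
$$

Comparing the two expressions yields (14). ∎

For a homogeneous distribution $\mu=\delta_a$ we find $\nu=2a^2/(1-a^2)$ and $\Delta=2u^2(1-6a^2-9a^4)$. There are three regimes.

* For $a^2<(\sqrt2-1)/3$, a continuum of levels appears at $\beta_c$.
* For $(\sqrt2-1)/3<a^2<1/3$, exactly one level appears at $\beta_c$.
* For $1/3<a^2<1$, the TAP formula fails before $\beta_c$ is reached.

Thus $1/3$ is the largest bound on the $m_i^2$ under which (1) is always sufficient for $\Phi=\Phi_{\rm TAP}$.

The same critical asymmetry is known in community detection [19], and a similar change in the type of transition is predicted for Potts glasses [20]. Excluding gaps through the sign of $G'''$ is the method of Refs. [5–7].

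## VI. Summary and conclusions

We have shown that every finite level of the hierarchical TAP theory is exact for some metastable states of the SK model, and that for these states all lower levels are wrong by an extensive amount. This holds for typical couplings at sufficiently low temperature and in a sufficiently weak field. It contrasts with equilibrium, where the support of the order parameter is connected.

The incompleteness of the original TAP theory is not confined to violations of Plefka's condition. There are exponentially many solutions of the original equations that are protected by extensive barriers, have an arbitrarily small value of $\mathrm{Pl}(m)$, and still require $K$ levels.

Near Plefka's threshold, and under the hypotheses of Theorem 3(c), the critical exponent of Ref. [3] is correct. The one-level theory itself is exact there only when $\Delta<0$.

Several restrictions should be kept in mind. The constants $\beta_0$ and $h_0$ depend on the prescribed hierarchy, and we do not claim that the constructed states carry appreciable Gibbs weight. Theorem 3 concerns a fixed distribution of magnetizations and does not follow a branch of TAP solutions. Strong fields, and the existence of protected states with infinitely many levels, are not treated here.

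## Appendix A: Second moment for gapped configurations

The existence of gapped configurations is known [13,14], and the first moment for local optima is computed in Ref. [21]. We need a quadratic bound on the second-moment exponent for all overlaps. At a suitable energy, this bound can be obtained in closed form.

For a standard Gaussian $g$, put $P_\gamma=\mathbb P(g>\gamma)$ and $e_\gamma=\mathbb E[g\mid g>\gamma]$. A bar denotes an average over sites. Let

$$
\mathcal A_\sigma=\big\{y_i(\sigma)>\gamma\ \text{for all } i,\ \ |\bar y(\sigma)-e_\gamma|\le N^{-1/3}\big\}.
$$

**Lemma 5.** *There is $\gamma>0$ such that, uniformly over pairs $\sigma,\sigma'$ with overlap $r=\langle\sigma,\sigma'\rangle/N\in[-1,1]$,*

$$
2^{-N}\binom{N}{N(1+r)/2}\,\mathbb P(\mathcal A_\sigma\cap\mathcal A_{\sigma'})\le e^{-Nr^2/50+o(N)}\,\mathbb P(\mathcal A_\sigma)^2 .
$$

*Proof.* The vector $y(\sigma)$ is Gaussian with covariance $\mathrm{Id}+\mathbf 1\mathbf 1^{\mathsf T}/N$. Its density relative to the standard Gaussian is $2^{-1/2}e^{N\bar y^2/4}$. Chebyshev's inequality gives

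$$
\mathbb P(\mathcal A_\sigma)=P_\gamma^N\,e^{Ne_\gamma^2/4+o(N)}. \tag{A1}
$$

As $\gamma\to0$, the quantity $\ln(2P_\gamma)+e_\gamma^2/4$ tends to $1/(2\pi)>1/50$. This settles $r=\pm1$. By symmetry we may now take $\sigma=\mathbf 1$ and $0\le r<1$.

*Decoupling.* Let $I_\pm=\{i:\sigma_i'=\pm1\}$. These blocks have sizes $p_\pm N$, where $p_\pm=(1\pm r)/2$. Let $U_i$ be the sum of $J_{ij}$ over the block containing $i$, and let $W_i$ be the sum over the other block. Then $y_i(\sigma)=U_i+W_i$ and $y_i(\sigma')=U_i-W_i$. The intersection of the two events implies

$$
|W_i|<U_i-\gamma\ \text{ for all } i,\qquad |p_+V_++p_-V_--e_\gamma|\le N^{-1/3}, \tag{A2}
$$

where $V_\pm$ is the average of $U$ over $I_\pm$.

The vectors $U$ and $W$ are independent. Relative to independent variables $U_i\sim N(0,p_\pm)$, $\ i\in I_\pm$, the density of $U$ is $\frac12e^{N(V_+^2+V_-^2)/4}$.

The $W_i$ are the row and column sums of the block $J_{I_+I_-}$. The two families are coupled only through their common total $\sqrt{p_+p_-N}\,\xi$, where $\xi$ is a standard Gaussian. Given $U$, the conditional probability of (A2) is an even log-concave function of $\xi$, by Prékopa's theorem. It therefore does not decrease when we condition on $|\xi|\le1$.

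In the $W_i$ with $i\in I_+$, replace $\xi$ by an independent copy $\xi'$. This makes all the $W_i$ independent. If $|\xi|,|\xi'|\le1$, it moves each of them by at most $2/\sqrt N$. At the cost of a factor $\mathbb P(|\xi|\le1)^{-2}<3$, we may thus take the $W_i\sim N(0,p_\mp)$ independent, provided that we replace $\gamma$ in the first condition of (A2) by any $\gamma'\in[0,\gamma-2/\sqrt N]$.

*The exponent.* Under the product law, $U_i+W_i$ and $U_i-W_i$ are standard Gaussians with correlation $\pm r$ on $I_\pm$. Let $P_{\gamma'}(\pm r)$ be the probability that both exceed $\gamma'$, and let $e_{\gamma'}(\pm r)$ be the conditional mean of either one on this event. Condition on this event at every site.

Decompose $(V_+,V_-)$ into its components parallel and perpendicular to $(p_+,p_-)$. The second condition in (A2) gives $V_\parallel^2=2e_\gamma^2/(1+r^2)+o(1)$. The conditional mean $\mu_\perp$ of $V_\perp$ satisfies

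$$
\mu_\perp^2=\frac{2\,[p_-e_{\gamma'}(r)-p_+e_{\gamma'}(-r)]^2}{1+r^2}.
$$

Before conditioning, $\sqrt NV_\perp$ is a standard Gaussian, and we condition on a convex set. The Brascamp–Lieb variance inequality [22], applied to the exponentially tilted laws, shows that $\sqrt N(V_\perp-\mu_\perp)$ is sub-Gaussian with variance proxy $1$. Writing $e^{s^2/4}=\mathbb E_ge^{gs/\sqrt2}$, we obtain

$$
\mathbb E\,e^{NV_\perp^2/4}\le\sqrt2\,e^{N\mu_\perp^2/2}.
$$

Combine these estimates with (A1) and the entropy bound on the binomial coefficient. The left side of the lemma, divided by $\mathbb P(\mathcal A_\sigma)^2$, is at most $\exp[N\Psi_{\gamma,\gamma'}(r)+o(N)]$, where

$$
\Psi_{\gamma,\gamma'}(r)=\sum_\pm p_\pm\ln\frac{P_{\gamma'}(\pm r)}{2p_\pm P_\gamma^2}
+\frac{[p_-e_{\gamma'}(r)-p_+e_{\gamma'}(-r)]^2-r^2e_\gamma^2/2}{1+r^2}.
$$

*The case of zero gap.* Put $r=\sin\theta$ and $q=2\theta/\pi$. Then

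$$
P_0(\pm r)=\frac{1\pm q}{4},\qquad e_0(\pm r)=e_0\,\frac{1\pm r}{1\pm q},\qquad e_0^2=\frac2\pi .
$$

The sum in $\Psi_{0,0}$ is minus a relative entropy, so it is nonpositive. On $[0,\pi/2]$ we have $\cos\theta\le1-q^2$, by the product formula for the cosine, and also $\theta\cos\theta\le\sin\theta$. Hence

$$
|p_-e_0(r)-p_+e_0(-r)|=e_0\,q\,\frac{\cos^2\theta}{1-q^2}\le\frac2\pi\,e_0\,r .
$$

Therefore

$$
\Psi_{0,0}(r)\le-\frac2\pi\Big(\frac12-\frac4{\pi^2}\Big)\frac{r^2}{1+r^2}\le-\frac{r^2}{40}.
$$

*Small positive gap.* For $r\le\frac12$ take $\gamma'=\gamma-2/\sqrt N$, so that $\Psi_{\gamma,\gamma'}=\Psi_{\gamma,\gamma}+o(1)$ uniformly. On $[-\frac12,\frac12]$ the function $\Psi_{\gamma,\gamma}$ is even, vanishes at $0$, and tends to $\Psi_{0,0}$ in $C^2$ as $\gamma\to0$. For small $\gamma$ it is thus at most $-r^2/50$.

For $r>\frac12$ take $\gamma'=0$. The difference $\Psi_{\gamma,0}-\Psi_{0,0}$ tends to zero uniformly in $r$ as $\gamma\to0$, which gives the same bound. ∎

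## Appendix B: Gapped configurations with prescribed fields

We prove Proposition 2, with $\gamma$ as in Lemma 5. Let $\mathcal B_\sigma$ be the event $|Y\sigma-p|\le\epsilon\sqrt{k'}$. The vector $Y\sigma$ is standard Gaussian. The ball in question contains a cube of side $2\epsilon$ and lies within distance $2\vartheta\sqrt{k'}$ of the origin. Hence $\mathbb P(\mathcal B_\sigma)\ge(c_1\epsilon)^{k'}$ for an absolute constant $c_1>0$.

Suppose that $\sigma$ and $\sigma'$ have overlap $r$ with $|r|\le\frac12$. At a point $(x,x')$ in the product of the two balls, the joint density of $(Y\sigma,Y\sigma')$ divided by the product of its marginals is

$$
(1-r^2)^{-k'/2}\exp\frac{2r\langle x,x'\rangle-r^2(|x|^2+|x'|^2)}{2(1-r^2)}\le e^{k'(r^2+6\vartheta^2|r|)} .
$$

For $|r|>\frac12$ we use instead

$$
\mathbb P(\mathcal B_\sigma\cap\mathcal B_{\sigma'})\le(c_1\epsilon)^{-k'}\,\mathbb P(\mathcal B_\sigma)^2 .
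$$

Let $\mathcal Z$ be the number of $\sigma$ for which $\mathcal A_\sigma\cap\mathcal B_\sigma$ occurs. Choose $\epsilon_0\le1/100$ so that $\epsilon\ln(1/(c_1\epsilon))<1/200$ for $\epsilon\le\epsilon_0$. By Lemma 5 and the independence of $J$ and $Y$,

$$
\frac1N\ln\frac{\mathbb E\mathcal Z^2}{(\mathbb E\mathcal Z)^2}\le\max_r\Big(-\frac{r^2}{100}+6\epsilon\vartheta^2|r|\Big)+o(1)=900\,\epsilon^2\vartheta^4+o(1).
$$

Hence $\mathbb P(\mathcal Z>0)\ge e^{-901\epsilon^2\vartheta^4N}$ for large $N$, uniformly in $p$.

We conclude by Frieze's concentration argument [23]. Let $\mathcal E$ be the minimum over $\sigma$ of the left side of (10). It is a $2$-Lipschitz function of the standard Gaussian variables that define $J$ and $Y$. On $\{\mathcal Z>0\}$,

$$
\mathcal E\le\epsilon\sqrt{k'}\le2\epsilon\vartheta^2\sqrt N .
$$

Gaussian concentration for the lower tail therefore forces $\mathbb E\mathcal E\le100\,\epsilon\vartheta^2\sqrt N$. Concentration for the upper tail then gives (10) with $C_0=101$, with probability at least $1-e^{-\epsilon^2\vartheta^4N/8}$. ∎

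## References

[1] D. J. Thouless, P. W. Anderson, and R. G. Palmer, Philos. Mag. **35**, 593 (1977).

[2] T. Plefka, J. Phys. A **15**, 1971 (1982).

[3] V. Janiš, *Incompleteness of the Thouless, Anderson, and Palmer mean-field description of the spin-glass phase*, arXiv:cond-mat/0512399.

[4] W.-K. Chen, D. Panchenko, and E. Subag, *The generalized TAP free energy*, arXiv:1812.05066.

[5] Y. Zhou, *Existence of full replica symmetry breaking for the Sherrington–Kirkpatrick model at low temperature*, Commun. Pure Appl. Math. **79** (2026).

[6] P. Lopatto, *Full replica symmetry breaking in the Sherrington–Kirkpatrick model*, arXiv:2607.11756.

[7] P. Lopatto, *Parisi measure of the Sherrington–Kirkpatrick model with external field*, arXiv:2610.00127.

[8] A. Auffinger and Q. Zeng, arXiv:1802.02991; Y. Zhou, arXiv:2303.04943.

[9] P. M. Aronow and P. Lopatto, *Replica symmetry breaking at arbitrary depth*, arXiv:2609.05317.

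[10] J. Boursier, arXiv:2604.20660 and arXiv:2607.29330.

[11] Y. R. Pei, *TAP states at upper deviations of the free energy*, arXiv:2610.06490.

[12] B. Derrida, J. Physique Lett. **46**, L401 (1985).

[13] D. Minzer, A. Sah, and M. Sawhney, *On perfectly friendly bisections of random graphs*, arXiv:2305.03543.

[14] Y. Dandi, D. Gamarnik, and L. Zdeborová, *Maximally-stable local optima in random graphs and spin glasses*, arXiv:2305.03591.

[15] A. Auffinger and W.-K. Chen, *On properties of Parisi measures*, arXiv:1303.3573; *The Parisi formula has a unique minimizer*, Commun. Math. Phys. **335**, 1429 (2015).

[16] A. Jagannath and I. Tobasco, Proc. Amer. Math. Soc. **144**, 3135 (2016); W.-K. Chen, Ann. Probab. **45**, 3929 (2017).

[17] M. Celentano, Z. Fan, and S. Mei, Ann. Statist. **51**, 519 (2023).

[18] M. Sellke, *Exponentially slow mixing of the low temperature SK model*, arXiv:2511.22621.

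[19] J. Barbier, M. Dia, N. Macris, F. Krzakala, and L. Zdeborová, arXiv:1812.02537; F. Ricci-Tersenghi, G. Semerjian, and L. Zdeborová, arXiv:1806.11013.

[20] D. J. Gross, I. Kanter, and H. Sompolinsky, Phys. Rev. Lett. **55**, 304 (1985).

[21] L. Addario-Berry, L. Devroye, G. Lugosi, and R. I. Oliveira, *Local optima of the Sherrington–Kirkpatrick Hamiltonian*, arXiv:1712.07775.

[22] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

[23] A. M. Frieze, Discrete Math. **81**, 171 (1990).
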